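# Sparse Legendre Expansions and Partial Fractions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peter, Plonka and Roşca showed that a linear combination $f$ of $M$ Legendre polynomials of unknown degrees can be reconstructed from the exact values $f^{(k)}(1)$, $k=0,\dots,2M-1$. We give a short constructive proof, consisting of one application of Leibniz' rule, one telescoping sum and one degree count. The active indices and their coefficients are read off from the poles and residues of a single rational function. It suffices to know that $f$ has at most $M$ terms, and no bound on its degree is needed.

*Key words:* Legendre polynomials, sparse interpolation, partial fractions, Prony's method.

## 1. Introduction

A polynomial with few terms in a given basis can often be identified from much less information than its degree suggests. For the Legendre basis, random samples and $\ell^1$-minimization achieve this with high probability (Rauhut & Ward, 2012). Deterministic methods mostly descend from the treatment of exponential sums in (Prony, 1795). They are available for monomials (Ben-Or & Tiwari, 1988) and for Chebyshev and Pochhammer polynomials (Lakshman & Saunders, 1995).

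The main result of (Peter, Plonka & Roşca, 2013) is that a Legendre expansion with $M$ terms is determined by $f(1),f'(1),\dots,f^{(2M-1)}(1)$, and that a deterministic algorithm computes its indices and coefficients from these values. The proof transforms the data into power sums, to which Prony's method applies.

The simplest earlier proof known to us is that of (Peter & Plonka, 2013); see also (Stampfer & Plonka, 2020), Theorem 3.1. It regards the Legendre polynomials as eigenfunctions of a second order differential operator $L$. Sparse sums of eigenfunctions had been studied in (Grigoriev et al., 1991), and (Werther, 1993) recovered sparse expansions in Sturm–Liouville bases from $\mathcal O(M)$ derivatives at one point. In the operator proof, one first shows that $(L^kf)(1)$ can be computed from the derivatives up to order $k$, although $L^k$ has order $2k$. One then derives a Hankel system for the annihilating polynomial and proves its regularity by a Vandermonde factorization. A second linear system gives the coefficients.

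The proof in this note needs no operator, no conversion of the data into power sums, no regularity statement and no second system. We observe that the numbers $k!\,f^{(k)}(1)$ are already the Newton coefficients of the polynomial part of $WF$, where $W$ is a fixed polynomial and $F$ is a rational function whose poles and residues encode $f$. A degree count then recovers $F$.

The tools are classical. The connection between Prony's method and rational approximation is described in (Weiss & McDonough, 1963). Our telescoping sum is Newton's interpolation formula for the Cauchy kernel. Equation (3.3) below is the key equation of algebraic decoding, and the argument that any of its nonzero solutions will do is standard there and in Padé approximation; see (Sugiyama et al., 1975; Welch & Berlekamp, 1986). Our contribution is to notice that the Legendre data can be inserted into such an equation directly.

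Sections 2 and 3 contain the complete proof. Section 4 states the resulting algorithm and shows that the correctness of the original algorithm follows as well. Section 5 gives an example and some remarks.

## 2. Derivatives of Legendre polynomials

We take Rodrigues' formula

$$P_n(t)=\frac{1}{2^n n!}\,\frac{d^n}{dt^n}\big[(t-1)^n(t+1)^n\big]$$

as the definition of the Legendre polynomials, see (Szegő, 1975), formula (4.3.1). Throughout, we use the pairwise distinct numbers

$$z_n:=\frac{n(n+1)}2,\qquad n\in\mathbb N_0 .$$

Empty products equal $1$, and the zero polynomial has degree $-\infty$. The following classical formula, which also underlies (Peter, Plonka & Roşca, 2013), is the only property of $P_n$ that we need.

**Lemma 1.** *For all $n,k\in\mathbb N_0$,*

$$k!\,P_n^{(k)}(1)=\prod_{i=0}^{k-1}(z_n-z_i). \tag{2.1}$$

**Proof.** For $k>n$ both sides vanish. For $k\le n$, differentiate $(t-1)^n(t+1)^n$ a total of $n+k$ times by Leibniz' rule. At $t=1$, only the term with exactly $n$ derivatives on the first factor survives. Hence

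$$k!\,P_n^{(k)}(1)=\frac{k!}{2^nn!}\binom{n+k}{n}\,n!\,\frac{n!\,2^{n-k}}{(n-k)!}=\frac{(n+k)!}{2^k(n-k)!}=\prod_{i=0}^{k-1}\frac{(n-i)(n+i+1)}{2},$$

and $(n-i)(n+i+1)/2=z_n-z_i$. $\square$

## 3. Representation by partial fractions

Let $M\ge1$ be given, and let

$$f(t)=\sum_{n\in E}c_nP_n(t),\qquad E\subset\mathbb N_0,\quad |E|\le M,\quad c_n\in\mathbb C\setminus\{0\}, \tag{3.1}$$

where $E$ and the $c_n$ are unknown. From $M$ and the values $f(1),\dots,f^{(2M-1)}(1)$ we form the polynomials

$$W(x):=\prod_{i=0}^{2M-1}(x-z_i),\qquad U(x):=\sum_{k=0}^{2M-1}k!\,f^{(k)}(1)\prod_{i=k+1}^{2M-1}(x-z_i). \tag{3.2}$$

**Theorem 2.** *Let $f$ be as in (3.1). There is a polynomial $B\neq0$ of degree at most $M$ such that division of $BU$ by $W$ leaves a remainder of degree less than $M$,*

$$BU=AW+R,\qquad \deg R<M. \tag{3.3}$$

*For every such $B$, with quotient $A$, we have*

$$\frac{A(x)}{B(x)}=\sum_{n\in E}\frac{c_n}{x-z_n}. \tag{3.4}$$

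*In particular, the values $f^{(k)}(1)$, $k=0,\dots,2M-1$, determine $f$ among all expansions with at most $M$ terms: the poles of $A/B$ give the indices, and its residues are the coefficients.*

**Proof.** The remainder of $BU$ modulo $W$ depends linearly on $B$. The vanishing of its coefficients of $x^M,\dots,x^{2M-1}$ imposes $M$ homogeneous linear equations on the $M+1$ coefficients of $B$. So a solution $B\ne0$ exists.

Fix $n$, and put

$$T_k:=\prod_{i=0}^{k-1}(z_n-z_i)\prod_{i=k}^{2M-1}(x-z_i),\qquad k=0,\dots,2M.$$

Then $T_0=W(x)$ and $T_{2M}=W(z_n)$. Since $(x-z_k)-(z_n-z_k)=x-z_n$, Lemma 1 gives

$$T_k-T_{k+1}=(x-z_n)\;k!\,P_n^{(k)}(1)\prod_{i=k+1}^{2M-1}(x-z_i).$$

Sum over $k=0,\dots,2M-1$, multiply by $c_n/(x-z_n)$, and sum over $n\in E$. The result is

$$U(x)=\sum_{n\in E}c_n\,\frac{W(x)-W(z_n)}{x-z_n}. \tag{3.5}$$

Let $F$ be the right-hand side of (3.4). By (3.5), we have $WF-U=\mathcal O(x^{-1})$ as $x\to\infty$. Therefore (3.3) implies

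$$BF-A=\frac{B\,(WF-U)+R}{W}=\mathcal O(x^{-M-1}). \tag{3.6}$$

Multiplying $BF-A$ by $\Lambda(x):=\prod_{n\in E}(x-z_n)$, which has degree at most $M$, we obtain a polynomial that tends to zero at infinity. Hence $BF=A$. $\square$

## 4. Reconstruction scheme

Theorem 2 translates directly into the following procedure.

**Algorithm for the recovery of a Legendre expansion with at most $M$ terms**

*Input:* $M$ and the exact values $f^{(k)}(1)$, $k=0,\dots,2M-1$.

1. Form $W$ and $U$ by (3.2).
2. Find any nonzero $B$ of degree at most $M$ that solves the $M$ linear equations expressed by (3.3). Let $A$ be the quotient of $BU$ by $W$.
3. Cancel the common factors of $A$ and $B$.
4. For each zero $z$ of $B$, put
$$n:=\frac{\sqrt{8z+1}-1}{2},\qquad c_n:=\frac{A(z)}{B'(z)}.$$

*Output:* the indices $n\in E$ and the coefficients $c_n$.

By (3.4), the zeros of $B$ after step 3 are simple and are precisely the $z_n$ with $n\in E$. This justifies step 4.

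The algorithm of (Peter, Plonka & Roşca, 2013) works instead with the numbers

$$b_k:=\sum_{\ell=0}^k\mu_\ell^k\,f^{(\ell)}(1),\qquad\text{where}\quad \mu_\ell^0:=\delta_{\ell,0},\quad \mu_\ell^{k}:=\ell\,\mu_{\ell-1}^{k-1}+z_\ell\,\mu_\ell^{k-1},$$

and $\mu_{-1}^k:=0$. We do not need these numbers, but the statements that make that algorithm correct are now quickly obtained.

**Corollary 3.** *Let $f$ in (3.1) have exactly $M$ terms. Then the Hankel matrix $(b_{m+k})_{m,k=0}^{M-1}$ is invertible, and the solution of*

$$\sum_{k=0}^{M}\lambda_k\,b_{m+k}=0,\qquad m=0,\dots,M-1, \tag{4.1}$$

*with $\lambda_M=1$ is the coefficient vector of $\Lambda$. Moreover, the system $\sum_{n\in E}c_nP_n^{(k)}(1)=f^{(k)}(1)$, $k=0,\dots,2M-1$, has only one solution $(c_n)_{n\in E}$.*

**Proof.** Lemma 1 gives $z_nP_n^{(\ell)}(1)=(\ell+1)P_n^{(\ell+1)}(1)+z_\ell P_n^{(\ell)}(1)$. By induction on $k$, it follows that $z_n^k=\sum_{\ell=0}^k\mu_\ell^kP_n^{(\ell)}(1)$. Thus $b_k=\sum_{n\in E}c_nz_n^k$, and $F(x)=\sum_{k\ge0}b_kx^{-k-1}$ for large $x$.

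Let $B=\sum_{k=0}^M\lambda_kx^k$, and let $A$ be the polynomial part of $BF$. Then (4.1) says that $BF-A=\mathcal O(x^{-M-1})$. By the argument following (3.6), this holds if and only if $BF$ is a polynomial, that is, if and only if $\Lambda$ divides $B$. For $\lambda_M=0$ this forces $B=0$, which is the invertibility. For $\lambda_M=1$ it means $B=\Lambda$. The last assertion follows from the uniqueness in Theorem 2. $\square$

**Remark 4.** As in (Sugiyama et al., 1975), step 2 can be carried out by the Euclidean algorithm. Start with $R_{-1}=W$, $R_0=U$, $B_{-1}=0$, $B_0=1$. While $\deg R_i\ge M$, let $Q_i$ be the quotient of $R_{i-1}$ by $R_i$, and put

$$R_{i+1}=R_{i-1}-Q_iR_i,\qquad B_{i+1}=B_{i-1}-Q_iB_i.$$

By induction, $B_iU\equiv R_i \pmod W$ and $\deg B_i=2M-\deg R_{i-1}$ for $i\ge0$. At the first $i$ with $\deg R_i<M$, we can therefore take $B=B_i$. Steps 1–3 then require $\mathcal O(M^2)$ arithmetic operations, whatever the degree of $f$.

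## 5. A numerical example

Let $M=2$, and suppose that

$$f(1)=1,\qquad f'(1)=5,\qquad f''(1)=-15,\qquad f'''(1)=-210.$$

Then $W=x(x-1)(x-3)(x-6)$ and

$$U=(x-1)(x-3)(x-6)+5(x-3)(x-6)-30(x-6)-1260=x^3-5x^2-48x-1008.$$

Two Euclidean divisions give, after scaling,

$$(x^2-25x+150)\,U=(x-20)\,W+17640\,x-151200.$$

Hence

$$\frac AB=\frac{x-20}{x^2-25x+150}=\frac{2}{x-10}-\frac{1}{x-15}.$$

Since $10=z_4$ and $15=z_5$, we obtain $f=2P_4-P_5$.

We close with three remarks on the scope of the result.

**Remark 5.** The last value $f^{(2M-1)}(1)$ cannot be omitted. The derivation of (3.5) did not use the bound on $|E|$, so it applies to $(t-1)^{2M-1}=\sum_{n=0}^{2M-1}d_nP_n(t)$. Here $U$ is the constant $((2M-1)!)^2$, and evaluating (3.5) at $z_n$ gives $d_nW'(z_n)=((2M-1)!)^2$. So all $2M$ coefficients $d_n$ are nonzero. Splitting the sum in half writes $(t-1)^{2M-1}$ as the difference of two distinct expansions with exactly $M$ terms each. Their derivatives at $1$ agree up to order $2M-2$.

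**Remark 6.** The same proof covers the Jacobi polynomials with $\alpha,\beta>-1$, a case also treated in (Peter & Plonka, 2013). When normalized by $p_n(1)=1$, they are given by

$$p_n(t)={}_2F_1\big(-n,\,n+\alpha+\beta+1;\,\alpha+1;\,\tfrac{1-t}{2}\big),$$

see (Szegő, 1975), formula (4.21.2). Termwise differentiation yields (2.1) for $p_n$, with $k!$ replaced by $(\alpha+1)(\alpha+2)\cdots(\alpha+k)$ and with the strictly increasing nodes $z_n=n(n+\alpha+\beta+1)/2$. With these two replacements in (3.2) and (3.4), Theorem 2 remains valid.

**Remark 7.** All statements above concern exact data and exact arithmetic. We make no claim about stability under noise.

## References

M. Ben-Or and P. Tiwari, A deterministic algorithm for sparse multivariate polynomial interpolation, Proc. 20th ACM Symp. Theory Comput., 1988, 301–309.

D.Yu. Grigoriev, M. Karpinski, and M.F. Singer, The interpolation problem for $k$-sparse sums of eigenfunctions of operators, Adv. in Appl. Math. **12** (1991), 76–81.

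Y.N. Lakshman and B.D. Saunders, Sparse polynomial interpolation in nonstandard bases, SIAM J. Comput. **24** (1995), 387–397.

T. Peter and G. Plonka, A generalized Prony method for reconstruction of sparse sums of eigenfunctions of linear operators, Inverse Problems **29** (2013), 025001.

T. Peter, G. Plonka, and D. Roşca, Representation of sparse Legendre expansions, J. Symb. Comput. **50** (2013), 159–169.

G.R. de Prony, Essai expérimental et analytique, J. de l'École Polytechnique **1** (1795), 24–76.

H. Rauhut and R. Ward, Sparse Legendre expansions via $\ell_1$-minimization, J. Approx. Theory **164** (2012), 517–533.

K. Stampfer and G. Plonka, The generalized operator based Prony method, Constr. Approx. **52** (2020), 247–282; arXiv:1901.08778.

Y. Sugiyama, M. Kasahara, S. Hirasawa, and T. Namekawa, A method for solving key equation for decoding Goppa codes, Information and Control **27** (1975), 87–99.

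G. Szegő, Orthogonal Polynomials, 4th ed., Amer. Math. Soc., Providence, 1975.

L. Weiss and R.N. McDonough, Prony's method, $Z$-transforms, and Padé approximation, SIAM Rev. **5** (1963), 145–149.

L.R. Welch and E.R. Berlekamp, Error correction for algebraic block codes, U.S. Patent 4,633,470, 1986.

T. Werther, Sparse interpolation from multiple derivatives, Technical Report TR-93-036, International Computer Science Institute, Berkeley, 1993.
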